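\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\pre}{\mathrm{prec}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dist}{\mathrm{dist}}

\numberwithin{equation}{section}

\title{How far precision at k generalises from short to long lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A score is trained on $N$ lists of $m$ judged documents and evaluated by precision at $k$ on lists of $M>m$
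documents. We study the minimax regret against classes of scores of a given size, with no assumption on the posterior
probability of relevance. As $N\to\infty$, the regret vanishes if and only if $M/k=o(m\min\{m,\log N\})$.
For large $M$ we find the regret up to absolute constants. For $M=t\,m$ and $m\gg\log N$ we find its exact exponent for
all $k\le M/2$. In particular, for fixed $k$ the rate is $N^{-1/2}$ below twice the training length and
$N^{-1/t+o(1)}$ from there on. These rates are attained by training on a signed mixture of precisions at different
cut-offs. For fixed $k$, no non-negative mixture is even consistent.
\\[1ex]
\textsc{Keywords:} Precision@k, precision at the top, list length, minimax regret, plug-in classifier.
\end{abstract}


\section{Introduction}
\label{se:intro}

A retrieval system assigns scores to the candidate documents for a query and returns the $k$ documents with the
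highest scores. Precision at $k$ is the proportion of relevant documents among those returned. Its use as a training
criterion has been studied by \citet{Joachims} and \citet{Kar}, among others. The candidate lists available for training,
however, are often shorter than those met in operation, and precision at $k$ depends on the length of the list
\citep{Hawking}.

\citet[][Section~1]{Boyd} raised this as an objection to the criterion. They asked which $k$ should be used for training
if the test data may have half or twice the size, and noted the lack of any generalisation guarantee.
\citet{Tasche} quotes their question and, like them and \citet{Clemencon}, replaces the top $k$ by a top fraction. He
shows that thresholding the posterior probability of relevance is optimal for every fraction. Thus the length of the
list is no problem if the posterior is known. If it is not, then the best of the available scores may change with the
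length, and the question remains.

In this note we answer the question in the usual model where queries are drawn first and documents are then drawn
for each query. Suppose that there are $N$ training lists of length $m$, that the test lists have length
$M\ge 2\,k$, and that we compete with the best of $2^d$ scores. Put $n=N/d$. The findings are the following:
\begin{itemize}
\item For $M>m$ and $n\to\infty$, learning is possible if and only if $M/k=o(m\min\{m,\log n\})$. Once $M$ exceeds a
constant multiple of $m\min\{m,\log n\}$, the minimax regret is, up to absolute constants,
\[
\frac1{\sqrt n}+\min\Bigl\{1,\ \sqrt{\frac{M}{k\,m\,\min\{m,\log n\}}}\Bigr\}
\]
(Theorem~\ref{th:range}). For $M\le m$ it is of order $n^{-1/2}$.
\item For $M=t\,m$ with $t>1$ and $m\gg\log n$, we determine the exponent of the regret for all $k$
(Theorem~\ref{th:exponent}). Up to factors $n^{o(1)}$, the regret is $n^{-\min\{1/2,\,1/t\}}$ for fixed $k$. Hence
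twice the size is exactly where the usual rate ends. For a fixed top fraction, the regret is
$n^{-1/2}+k^{-1/2}\,n^{-1/(2t)}$. The transition takes place for $k$ of order $\log n$.
\item All these rates are attained by maximising a weighted sum of the empirical precisions at $1,\ldots,m$, where
negative weights are allowed. For fixed $k$ and $t>1$, training with any single cut-off, or any non-negative mixture of
cut-offs, can fail even with infinitely many queries (Proposition~\ref{pr:reversal}).
\end{itemize}

Earlier generalisation bounds concern a top fraction of a single population \citep{Clemencon, Boyd, Kar}, pointwise
and pairwise losses \citep{Chen}, or training and test lists of the same length \citep{Tewari}.
\citet{Krichene} correct sampled recommendation metrics by reweighting ranks, and \citet{Zheng} extrapolate
classification accuracy to larger numbers of classes. These two papers are close to our method in spirit, but do not
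determine minimax rates. To our knowledge, such rates were not known for learning under a change of list length.

Mathematically, the closest work is on the prediction of unseen species. Signed weights and the special role of
doubling go back to \citet{Good}. The logarithmic range of extrapolation was established by \citet{Orlitsky} (see
\citealp{Hao}, for a version with multiplicities), and the exponent $\min\{1/2,1/t\}$ by \citet{Polyanskiy}. The rate
$(m\min\{m,\log n\})^{-1/2}$ is known from the estimation of binomial mixtures \citep{Tian, Vinayak}. We use these
ideas, as well as the moment matching method of \citet{Cai} and \citet{Jiao}. What is new here is the reduction of
the learning problem to problems of this kind, in both directions, and the dependence on $k$. The latter includes the
curve of exponents between $\min\{1/2,1/t\}$ and $1/(2t)$, and constants that are uniform in all parameters.

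The note has the following parts:
\begin{itemize}
\item Section~\ref{se:main} describes the setting, states the two theorems, and reduces them to questions about
polynomials. It ends with some comments.
\item Sections~\ref{se:range} and \ref{se:prop} contain the proofs of Theorems~\ref{th:range} and
\ref{th:exponent} respectively.
\item In Section~\ref{se:appl} we compare the results with standard training criteria and with the plug-in approach.
\item Section~\ref{se:concl} gives conclusions.
\end{itemize}


\section{Minimax regret under a change of list length}
\label{se:main}

\begin{assumption}\label{as:0}\ 
\begin{itemize}
\item A list of length $s$ is generated by drawing a query $Z$ and then documents
$(X_1,Y_1),\ldots,(X_s,Y_s)$ which are independent and identically distributed given $Z$. The distribution of
$(Z,X_1,Y_1)$ is arbitrary, unknown, and the same for all $s$.
\item $Y_i\in\{0,1\}$ indicates relevance. $X_i\in\mathcal X$ comprises all observable features of the document and
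of the query.
\item The training data consist of the features and labels of $N$ independent lists of length $m\ge1$. Test lists
have length $M$, and $1\le k\le M/2$. We write $\alpha=k/M$.
\end{itemize}
\end{assumption}

A \emph{score} is a measurable function $f:\mathcal X\to\mathbb R$. It ranks a list by decreasing values, with ties
broken uniformly at random. Let $Y^f_{(j)}$ be the label at rank $j$. For lists of length $s$, put
$\pre_{k,s}(f)=k^{-1}\sum_{j\le k}\E[Y^f_{(j)}]$.

\begin{definition}[Minimax regret]\label{de:regret}
Let $d\ge1$ be an integer such that $n=N/d\ge3$. Define
\[
\rho\ =\ \sup_{\mathcal X,\,|\mathcal F|\le 2^d}\ \inf_{\hat f}\ \sup_{\Prob}\ 
\E\Bigl[\max_{f\in\mathcal F}\pre_{k,M}(f)-\pre_{k,M}(\hat f)\Bigr].
\]
Here $\mathcal F$ is a class of scores on $\mathcal X$, and $\Prob$ ranges over the distributions of
Assumption~\ref{as:0}. The infimum is over all, possibly randomised, procedures which map the training data to a
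score $\hat f$. This score need not belong to $\mathcal F$.
\end{definition}

The letters $c$ and $C$ denote positive constants whose values may change. Throughout, we write
\[
L=\log n,\qquad K=\min\{m,L\},\qquad \omega=\sqrt{\frac{M}{k\,m\,K}}=\frac1{\sqrt{\alpha\,m\,K}}.
\]

\begin{theorem}\label{th:range}
Under Assumption~\ref{as:0}, the following statements hold with absolute constants:
\begin{itemize}
\item[(i)] If $M\le m$, then $c\,n^{-1/2}\le\rho\le n^{-1/2}$.
\item[(ii)] For all $M$, we have $\rho\le C\,(n^{-1/2}+\min\{1,\omega\})$.
\item[(iii)] If $M\ge C\,m\,K$, then $\rho\ge c\,(n^{-1/2}+\min\{1,\omega\})$.
\item[(iv)] Along any sequence of parameters with $M>m$, we have $\rho\to0$ if and only if $n\to\infty$ and
$\omega\to0$.
\end{itemize}
\end{theorem}

If $M/m$ is bounded, much better rates than (ii) are possible.

\begin{theorem}\label{th:exponent}
Under Assumption~\ref{as:0}, consider a sequence of parameters with $n\to\infty$, $m/L\to\infty$,
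$M/m\to t\in(1,\infty)$ and $k/L\to\kappa\in[0,\infty]$. Then
\[
\rho\ =\ n^{o(1)}\,\bigl(n^{-1/2}+k^{-1/2}\,n^{-\zeta(t,\kappa)}\bigr),
\]
where, with the convention $\infty\cdot0=0$,
\begin{equation}\label{eq:zeta}
\zeta(t,\kappa)\ =\ \sup_{0<r\le1}\Bigl[\min\Bigl\{\frac12,\ \frac1{t\,(1+r)}\Bigr\}-\kappa\,\log\frac1r\Bigr].
\end{equation}
In particular, $\zeta(t,0)=\min\{1/2,1/t\}$, and $\zeta(t,\kappa)=1/(2t)$ for $\kappa\ge1/(4t)$.
If $k$ is fixed and $t<2$, then $\rho$ is of exact order $n^{-1/2}$.
\end{theorem}

For the proofs we need some more notation. Let $\bin_{s,j}(u)=\binom sj u^j(1-u)^{s-j}$. Then
$\beta_{j,s}=s\,\bin_{s-1,j-1}$ is the density of the $j$-th smallest of $s$ independent uniform variables. Let $B$
have the distribution $\mathrm{Beta}(k,M-k)$, so that $\E[B]=\alpha$ and $\sd(B)\le\alpha/\sqrt k$. Since $B$ is
distributed as the $k$-th smallest of $M-1$ uniform variables, we have
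\begin{subequations}
\begin{align}
w(u)&:=\frac1k\sum_{j\le k}\beta_{j,M}(u)=\frac{\Prob[B>u]}{\alpha},\label{eq:w}\\
\varphi(p)&:=\int_0^pw(u)\,du=\frac{\E[\min\{\mathrm{Bin}(M,p),k\}]}{k}=\frac{\E[\min\{p,B\}]}{\alpha}.\label{eq:phi}
\end{align}
\end{subequations}

The first lemma describes the training method.

\begin{lemma}\label{le:upper}
For $\lambda\in\mathbb R^m$, let $\hat f\in\mathcal F$ maximise the average of $\sum_j\lambda_j\,Y^f_{(j)}$ over the
training lists. Then the expected regret of $\hat f$, and hence $\rho$, is at most
\begin{equation}\label{eq:upper}
\Bigl\|w-\sum_{j=1}^m\lambda_j\,\beta_{j,m}\Bigr\|_{L^1[0,1]}+\frac{\|\lambda\|_1}{\sqrt n}.
\end{equation}
\end{lemma}

\textbf{Proof.} Fix $f$ and break ties by independent uniform variables. Let $U_i$ be the conditional probability
that a fresh document for the same query is ranked above document $i$. Given $Z$, the $U_i$ are independent and
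uniform, and $f$ ranks by increasing $U_i$. With $g_f(u)=\E[Y_1\,|\,U_1=u]\in[0,1]$, it follows for every length $s$ that
\[
\E[Y^f_{(j)}]=s\,\E[Y_1\,\bin_{s-1,j-1}(U_1)]=\int g_f\,\beta_{j,s}.
\]
Hence $\pre_{k,M}(f)=\int g_f\,w$, and the training criterion $\hat W(f)$ has mean
$W(f)=\int g_f\sum_j\lambda_j\beta_{j,m}$. Let $f^\ast$ be best in $\mathcal F$. As
$|g_{f^\ast}-g_{\hat f}|\le1$, the regret is at most the first term of \eqref{eq:upper} plus
\[
W(f^\ast)-W(\hat f)\ \le\ (W-\hat W)(f^\ast)+\max_{f\in\mathcal F}\,(\hat W-W)(f).
\]
The first summand has mean zero. Each $\hat W(f)$ is an average of $N$ independent variables with values in an interval
of length $\|\lambda\|_1$. By Hoeffding's maximal inequality, the second summand has mean at most
$\|\lambda\|_1\sqrt{d\log2/(2N)}$. \qed

\medskip
The second lemma is the source of all lower bounds. By $\|\mu\|$ we denote the total variation norm, and we set $0/0=0$.

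\begin{lemma}\label{le:lower}
Let $\pi$ be a probability measure and $\mu$ a signed measure on $[0,1]$. Put $\pi_j=\int\bin_{m,j}\,d\pi$ and
$\mu_j=\int\bin_{m,j}\,d\mu$. If $\|\mu\|\le1$ and $\sum_{j=0}^m\mu_j^2/\pi_j\le1/n$, then, with an absolute constant,
\[
\rho\ \ge\ c\,\Bigl(n^{-1/2}+\Bigl|\int\varphi\,d\mu\Bigr|\Bigr).
\]
\end{lemma}

\textbf{Proof.} Let $\tau=(\pi+|\mu|)/(1+\|\mu\|)$ and $\varepsilon\in\{-1,1\}^d$. A query has a uniformly distributed
topic $i\in\{1,\ldots,d\}$ and a hidden pair $(p,y)\in[0,1]\times\{0,1\}$ with distribution
\[
\tfrac12\,\bigl(\tau(dp)+\tfrac14\,\varepsilon_i\,(2y-1)\,\mu(dp)\bigr)\ \ge\ \tfrac14\,\tau(dp)\ \ge\ \tfrac18\,\pi(dp).
\]
Each document is marked with probability $p$. Marked documents have label $y$, and the other labels are independent
fair coins. The features are the topic and the mark.

On a given topic, a score behaves in one of three ways: it ranks marked documents first, ranks them last, or ignores
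the mark. Let $\psi(p)$ be the expected proportion of marked documents among its top $k$ of $M$. Its precision on
topic $i$ is then $1/2+\varepsilon_i\,v$ with $v=\int\psi\,d\mu/8$. For the first behaviour $\psi=\varphi$, and for
the third $\psi(p)=p$. So the largest and the smallest of the three values of $v$ satisfy
\[
v_{\max}-v_{\min}\ \ge\ \tfrac18\,\Bigl|\int(\varphi(p)-p)\,\mu(dp)\Bigr|.
\]
Let $\mathcal F$ consist of the at most $2^d$ scores which use one of these two extreme behaviours on each topic. The
regret of any score is the average over the topics of $v_{\max}-v$ if $\varepsilon_i=1$, and of $v-v_{\min}$ if
$\varepsilon_i=-1$. Both quantities are non-negative.

A training list can be simulated, without knowing $\varepsilon$, from its topic, its number of marked documents and
$y$. If one sign $\varepsilon_i$ is changed, the $\chi^2$-divergence between the two distributions of this triple is at most
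\[
\frac1d\sum_{j,\,y}\frac{(\mu_j/4)^2}{\pi_j/8}\ \le\ \frac1{d\,n}\ =\ \frac1N.
\]
For $N$ lists, the Kullback--Leibler divergence is therefore at most $1$, and the total variation distance is at most
$1/\sqrt2$. Averaging over $\varepsilon$ (Assouad's argument) gives
\[
\rho\ \ge\ \tfrac12\,(1-1/\sqrt2)\,(v_{\max}-v_{\min})\ \ge\ c\,\Bigl|\int(\varphi(p)-p)\,\mu(dp)\Bigr|.
\]
Since $k\le M/2$, \eqref{eq:phi} yields $\varphi(1/2)\ge1-1/(2\sqrt M)>0.6$. Taking for $\pi$ the point mass at
$1/2$, and $\mu=n^{-1/2}\pi$, we obtain $\rho\ge c\,n^{-1/2}$. For general $\mu$, we have
$|\int p\,\mu(dp)|\le\sum_j|\mu_j|\le n^{-1/2}$ by the Cauchy--Schwarz inequality. The assertion follows. \qed

\medskip
We also use the singular value decomposition of the beta-binomial model \citep[see][]{Diaconis}. Let $U$ have
the distribution $\mathrm{Beta}(a,b)$, let $\nu=a+b$, and let $J_s$ given $U$ be $\mathrm{Bin}(s,U)$. Denote by
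$P_\ell$ and $Q_{s,\ell}$ the orthonormal polynomials of $U$ and $J_s$, with positive leading coefficients. They are
Jacobi and Hahn polynomials. Then
\begin{equation}\label{eq:svd}
\begin{gathered}
\E[P_\ell(U)\,|\,J_s]=\sigma_{s,\ell}\,Q_{s,\ell}(J_s),\qquad
\E[Q_{s,\ell}(J_s)\,|\,U]=\sigma_{s,\ell}\,P_\ell(U),\\
\sigma_{s,\ell}^2=\prod_{i=0}^{\ell-1}\frac{s-i}{s+\nu+i}.
\end{gathered}
\end{equation}
For $\ell>s$, both $\sigma_{s,\ell}$ and $\E[P_\ell(U)\,|\,J_s]$ vanish.

\begin{remark}\label{rm:comments}\ \upshape
\begin{itemize}
\item[(i)] The bound \eqref{eq:upper} is convex in $\lambda$ and depends only on $k,m,M$ and $n$. Its minimiser can
be computed before the data are seen, and attains all upper bounds in this note. By summation by parts, the training
criterion is a signed mixture of the precisions at $1,\ldots,m$.
\item[(ii)] Suppose that $\mathcal F$ is infinite, and that the sets $\{(x,x'):f(x)>f(x')\}$ form a class of VC
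dimension $v\ge1$, as for linear scores on $\mathbb R^v$. By Sauer's lemma, for each $j$ the functions $Y^f_{(j)}$ of a
list form a class of VC dimension $O(v\log(m+1))$. Applying the VC inequality for each $j$ shows that the upper bounds
hold with $d=C\,v\log(m+1)$, under the usual measurability conditions.
\item[(iii)] The ratio of the expected number of hits to the expected number of relevant documents is
$\alpha\,\pre_{k,M}(f)/\Prob[Y_1=1]$. Regret in this form of recall at $k$ is thus a multiple of regret in precision.
\item[(iv)] Consider $d=1$ and a selection rule which inspects the features of the whole test list. In the proof of
Lemma~\ref{le:lower}, its precision still has the form $1/2+\varepsilon_1v$. Hence, for one of the two signs, any learned
rule of this kind has regret at least $(v_{\max}-v_{\min})/2$ with probability at least $(1-1/\sqrt2)/2$.
\end{itemize}
\end{remark}


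\section{The range of attainable list lengths}
\label{se:range}

This section proves Theorem~\ref{th:range}. We use three classical inequalities \citep{DeVore, Rivlin}:
\begin{itemize}
\item \emph{Jackson.} A $2\pi$-periodic function with total variation $V$ on a period is within $C\,V/D$ in $L^1$ of
a trigonometric polynomial of degree at most $D$, for each $D\ge1$.
\item \emph{Bernstein.} A trigonometric polynomial $G$ of degree $D$ satisfies $\|G'\|_1\le D\,\|G\|_1$.
\item \emph{Markov.} On an interval of length $l$, a polynomial $q$ of degree $D$ satisfies
$\|q^{(r)}\|_\infty\le(2D^2/l)^r\,\|q\|_\infty/r!$ for all $r\ge1$.
\end{itemize}
Lemma~\ref{le:lower} with $\mu=0$ gives $\rho\ge c\,n^{-1/2}$ in all cases.

\medskip
\textbf{Proof of (i).} Choose $M$ of the $m$ ranks uniformly at random. Let $k\,\lambda_j$ be the probability that $j$
is among the $k$ smallest chosen ranks. Then $\|\lambda\|_1=1$. Moreover, $\sum_j\lambda_j\beta_{j,m}=w$, because a random
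subsample of independent uniform variables is again independent and uniform. Apply Lemma~\ref{le:upper}. \qed

\medskip
\textbf{Proof of (ii).} We may assume $\omega\le1$. Put $D=\lfloor\sqrt{mK}/4\rfloor\le m/4$.

First we approximate $w$. Substitute $u=\sin^2(\theta/2)$. For $x\in[0,1]$, the function
$\theta\mapsto\mathbf 1_{\{u<x\}}\sin\theta$ has total variation at most $4\pi\sqrt x$ on a period. By \eqref{eq:w},
the total variation of the odd function $w(u)\sin\theta$ is at most $4\pi\,\E[\sqrt B]/\alpha\le4\pi/\sqrt\alpha$. Take
the odd part of its Jackson approximation of degree $D+1$. It has the form $q(u)\sin\theta$, with a polynomial $q$ of
degree at most $D$. As $du=\frac12\sin\theta\,d\theta$, we obtain
\begin{equation}\label{eq:jackson}
\|w-q\|_1\ \le\ \frac{C}{(D+1)\sqrt\alpha}\ \le\ C\,\omega.
\end{equation}

Next we represent $q$ with small weights. Define the Bernstein--Durrmeyer operator
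\[
Tg=\sum_{j=1}^m\Bigl(\frac1m\int g\,\beta_{j,m}\Bigr)\,\beta_{j,m}.
\]
Since $\sum_j\beta_{j,m}=m$, the coefficients in this sum have $\ell^1$-norm at most $\|g\|_1$. In particular, $T$ is
a contraction on $L^1$. By \eqref{eq:svd} with $a=b=1$, the Legendre polynomial $P_\ell$ is an eigenfunction of $T$ with
eigenvalue
\[
\sigma^2_{m-1,\ell}=\prod_{s\ge m}\Bigl(1-\frac{\ell(\ell+1)}{s(s+1)}\Bigr),\qquad \ell\le m-1.
\]
Indeed, the factor with index $s$ equals $\sigma^2_{s-1,\ell}/\sigma^2_{s,\ell}$ \citep[cf.][]{Berens}. The operator
$Sg=-(u(1-u)\,g')'$ satisfies $SP_\ell=\ell(\ell+1)P_\ell$. So $T=\prod_{s\ge m}\bigl(\mathrm{Id}-S/(s(s+1))\bigr)$ on the
polynomials of degree at most $D$.

For such a polynomial $g$, we have $\|Sg\|_1\le2D^2\|g\|_1$. To see this, regard $g((1-x_3)/2)$ as a function on the
unit sphere in $\mathbb R^3$. With normalised surface measure, this preserves the $L^1$-norm. The operator $-S$ becomes the spherical
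Laplacian, which here is the sum of the second derivatives along the rotations about the first two axes. On each circle of
rotation the function is a trigonometric polynomial of degree at most $D$, so Bernstein's inequality applies.
By the Neumann series, the $L^1$-norm of $T^{-1}$ on these polynomials is at most
\[
\prod_{s\ge m}\Bigl(1-\frac{2D^2}{s(s+1)}\Bigr)^{-1}\ \le\ e^{4D^2/m}\ \le\ n^{1/4}.
\]

Let $J,J'$ be independent $\mathrm{Bin}(m,x)$ variables. The function $T\mathbf 1_{[0,x)}$ takes values in $[0,1]$
and has integral $x$. Therefore
\[
\|\mathbf 1_{[0,x)}-T\mathbf 1_{[0,x)}\|_1=\frac2m\sum_j\Prob[J\ge j]\,\Prob[J'<j]=\frac{\E|J-J'|}m\le\sqrt{2x/m}.
\]
By \eqref{eq:w}, it follows that $\|w-Tw\|_1\le\sqrt{2/(\alpha m)}=\omega\sqrt{2K}$.

Now write $q=Tg$ with $g=q+T^{-1}(q-Tq)$. This gives $q=\sum_j\lambda_j\beta_{j,m}$ with
\[
\|\lambda\|_1\ \le\ \|q\|_1+n^{1/4}\bigl(2\,\|w-q\|_1+\|w-Tw\|_1\bigr)\ \le\ C+C\,n^{1/4}\sqrt L\,\omega.
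\]
Together with \eqref{eq:jackson} and Lemma~\ref{le:upper}, this proves (ii). \qed

\medskip
\textbf{Proof of (iii).} Let $\dist_D(\varphi,I)$ be the uniform distance on an interval $I$ between $\varphi$ and the
polynomials of degree at most $D$. For $K/(2m)\le p_0\le1/2$, put $\Delta=\sqrt{p_0K/(2m)}\le p_0$ and
$I=[p_0-\Delta,p_0+\Delta]$. We claim that
\begin{equation}\label{eq:dist}
\rho\ \ge\ c\,\dist_D(\varphi,I)\qquad\text{for all integers }D\ge4K.
\end{equation}
By the Hahn--Banach theorem, there is a signed measure $\mu$ on $I$ with $\|\mu\|\le1$ which annihilates these polynomials and satisfies
$\int\varphi\,d\mu=\dist_D(\varphi,I)$. Let $\pi$ be the point mass at $p_0$. Then
\[
\sum_j\frac{\mu_j^2}{\pi_j}=\iint\Bigl(1+\frac{(p-p_0)(p'-p_0)}{p_0(1-p_0)}\Bigr)^m\mu(dp)\,\mu(dp')
\le\sum_{D<i\le m}\frac{K^i}{i!}.
\]
The last sum is empty if $K=m$. Otherwise it is at most $e^{eK-D}\le e^{-K}=1/n$. So Lemma~\ref{le:lower} gives
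\eqref{eq:dist}.

\emph{Case $\omega\ge20$.} Take $p_0=K/(2m)$ and $D=\lceil4K\rceil\le5K$. Then $I=[0,K/m]$ contains $\alpha$. The best
approximation $q$ is bounded by $2$ on $I$. Markov's inequality gives $|q(\alpha)-q(0)|\le100\,\alpha mK\le1/4$. On the other hand,
$\varphi(0)=0$ and $\varphi(\alpha)=1-\E|B-\alpha|/(2\alpha)\ge1/2$. Hence $\dist_D(\varphi,I)\ge1/8$.

\emph{Case $\omega<20$.} Take $p_0=\max\{\alpha,K/(2m)\}$ and $D=\lceil120K\rceil$. Write $p=p_0-\Delta\cos\theta$ and
$\alpha=p_0-\Delta\cos\theta_0$ with $0<\theta_0\le\pi/2$. Either $p_0=\alpha$ and $\sin\theta_0=1$, or $p_0=\Delta=K/(2m)$ and
$\sin^2\theta_0\ge\alpha/p_0=2/(\omega K)^2$. In both situations,
\[
D\sin\theta_0\ge8\qquad\text{and}\qquad\Delta\sin\theta_0\ge\sqrt{\alpha K/(2m)}.
\]
Consider $F(\theta)=|\cos\theta-\cos\theta_0|=|p-\alpha|/\Delta$ and the modulated Fej\'er kernel
\[
G(\theta_0+\theta)=\cos(2D\theta)\,\Bigl(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Bigr)^2.
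\]
The frequencies of $G$ lie strictly between $D$ and $3D$ in absolute value. We have $\|G\|_1\le2\pi/D$, hence
$\|G''\|_1\le18\pi D$. Furthermore, $G(\theta_0)=1$ and $|G(-\theta_0)|\le1/64$. The distribution $F''$ consists of
masses $2\sin\theta_0$ at $\pm\theta_0$ and a function bounded by $1$. Thus
\[
\int F\,G''\ \ge\ \frac{63}{32}\sin\theta_0-\frac{2\pi}D\ \ge\ \sin\theta_0.
\]
Since $G''$ annihilates trigonometric polynomials of degree at most $D$, we conclude that
\[
\dist_D(|\cdot-\alpha|,I)\ \ge\ \frac{\Delta\sin\theta_0}{18\pi D}\ \ge\ c\,\alpha\,\omega.
\]
By \eqref{eq:phi}, $\varphi(p)$ differs from $\min\{p,\alpha\}/\alpha=(p+\alpha-|p-\alpha|)/(2\alpha)$ by at most
$k^{-1/2}=\omega\sqrt{mK/M}$. So $\dist_D(\varphi,I)\ge c\,\omega$ if $M\ge C\,mK$ with $C$ large enough.
In both cases, \eqref{eq:dist} completes the proof. \qed

\medskip
\textbf{Proof of (iv).} Sufficiency follows from (ii), and $n\to\infty$ is necessary because $\rho\ge c\,n^{-1/2}$. Suppose that
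$\rho\to0$ along a sequence with $\omega\ge\omega_0>0$. By (iii), $M<C\,mK$ eventually. So $k=M/(\omega^2mK)$ is bounded,
and we may assume that it is constant.

If $M$ is bounded along a subsequence, we may assume that $m$ and $M$ are constant too. By \eqref{eq:w} and
\eqref{eq:phi}, $\varphi$ is a polynomial of exact degree $M>m$. Hence there is a fixed $\mu$ with all $\mu_j=0$ and
$\int\varphi\,d\mu\ne0$. This contradicts Lemma~\ref{le:lower}.

Otherwise $M\to\infty$. Apply \eqref{eq:dist} with $I=[0,K/m]$ and $D=\lceil4K\rceil$, and use the variable $x=Mp$. The
interval then has length $MK/m\ge\omega_0^2K^2$. By Markov's inequality, the $r$-th derivatives of the best
approximations are bounded by $2\,(50/\omega_0^2)^r/r!$. On $[0,\omega_0^2]$, these approximations converge uniformly to
\begin{equation}\label{eq:poisson}
\varphi_\infty(x)=\lim_{M\to\infty}\varphi(x/M)=1-e^{-x}\sum_{i<k}\Bigl(1-\frac ik\Bigr)\frac{x^i}{i!}.
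\end{equation}
The bounds on the derivatives pass to the limit through finite differences. But for $r\ge1$, the number
$(-1)^r\varphi_\infty^{(r)}(0)$ is a non-zero polynomial in $r$, and so does not tend to zero. This is a contradiction. \qed


\section{The case of proportional list lengths}
\label{se:prop}

This section proves Theorem~\ref{th:exponent}. The inequalities of Section~\ref{se:range} are too coarse to identify the
exponent. We use \eqref{eq:svd} instead, with a beta distribution concentrated near the top fraction $\alpha$. This
localisation avoids the loss of powers of $m$. Put
\[
\vartheta_{s,\ell}=\min\{1,\ n^{-1/2}/\sigma_{s,\ell}\}.
\]

\begin{lemma}\label{le:jacobi}
Let $a\le k$ and $b\le M-k$ be positive integers with $\nu=a+b\le m$. Let primes refer to the model \eqref{eq:svd} with
parameters $(a+2,b+2)$. Define
\[
\gamma_\ell=\E[P_\ell(U)\,|\,J_{M-\nu}=k-a],\qquad \gamma'_\ell=\E[P'_\ell(U')\,|\,J'_{M-2}=k-1].
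\]
Then
\begin{subequations}
\begin{equation}\label{eq:jacUp}
\rho\ \le\ \frac{\E[U]}{\alpha\sqrt n}+\frac{2\,\sd(U)}{\alpha}\,\Bigl(\sum_\ell\gamma_\ell^2\,\vartheta^2_{m-\nu,\ell}\Bigr)^{1/2},
\end{equation}
and, for every $\ell\ge2$,
\begin{equation}\label{eq:jacLow}
\rho\ \ge\ c\,\frac{(M-1)\,\E[U(1-U)]}{\alpha\,\ell\,(\ell+\nu)}\;\Prob[J'_{M-2}=k-1]\;|\gamma'_{\ell-2}|\;\vartheta_{m,\ell}.
\end{equation}
\end{subequations}
\end{lemma}

\textbf{Proof.} Let $\pi$ be the density of $U$. Given $J_{M-\nu}=k-a$, the variable $U$ is distributed as $B$. So $B$
has density $\pi\sum_\ell\gamma_\ell P_\ell$. Let $\ell_0$ be the largest $\ell$ with $\sigma_{m-\nu,\ell}\ge n^{-1/2}$,
and write $J=J_{m-\nu}$. Define
\[
\Psi=\sum_{\ell\le\ell_0}\frac{\gamma_\ell}{\sigma_{m-\nu,\ell}}\,Q_{m-\nu,\ell}(J),\qquad
\lambda_i=\frac{\E[\Psi\,\mathbf 1_{\{a+J\ge i\}}]}{\alpha\,m},\qquad R=\sum_{\ell>\ell_0}\gamma_\ell\,P_\ell(U).
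\]
Given $J$, the distribution of $U$ is $\mathrm{Beta}(a+J,m-a-J)$. Hence
$\Prob[U>u\,|\,J]=m^{-1}\sum_{i\le a+J}\beta_{i,m}(u)$. By \eqref{eq:svd} and \eqref{eq:w},
\[
\sum_i\lambda_i\,\beta_{i,m}(u)=\alpha^{-1}\,\E[\Psi\,\mathbf 1_{\{U>u\}}]=w(u)-\alpha^{-1}\,\E[R\,\mathbf 1_{\{U>u\}}].
\]
For square integrable random variables $H,V$ with $\E[H]=0$, splitting the integral at $\E[V]$ shows that
\[
\int\bigl|\E[H\,\mathbf 1_{\{V>x\}}]\bigr|\,dx\ \le\ \E\bigl[|H|\,|V-\E[V]|\bigr]\ \le\ \sd(V)\,\|H\|_2.
\]
Apply this to $(R,U)$ and to $(\Psi-1,a+J)$. As $\E[a+J]=m\,\E[U]$ and $\sd(J)\le m\,\sd(U)$, we obtain
\[
\Bigl\|w-\sum_i\lambda_i\beta_{i,m}\Bigr\|_1\le\frac{\sd(U)\,\|R\|_2}{\alpha},\qquad
\|\lambda\|_1\le\frac{\E[U]+\sd(U)\,\|\Psi\|_2}{\alpha}.
\]
Orthonormality and Lemma~\ref{le:upper} now give \eqref{eq:jacUp}.

For the lower bound, take $\mu(du)=\vartheta_{m,\ell}\,P_\ell(u)\,\pi(u)\,du$. Then $\|\mu\|\le1$, and \eqref{eq:svd} gives
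$\sum_j\mu_j^2/\pi_j=\vartheta^2_{m,\ell}\,\sigma^2_{m,\ell}\le1/n$. Two integrations by parts with Rodrigues' formula yield
\[
\E[\varphi(U)P_\ell(U)]=\Bigl(\frac{\E[U^2(1-U)^2]}{\ell(\ell-1)(\ell+\nu-1)(\ell+\nu)}\Bigr)^{1/2}\,
\E\Bigl[\frac{d^2\varphi}{du^2}(U')\,P'_{\ell-2}(U')\Bigr].
\]
Since $d^2\varphi/du^2=-\alpha^{-1}(M-1)\,\bin_{M-2,k-1}$, Lemma~\ref{le:lower} implies \eqref{eq:jacLow}. \qed

\medskip
We now fix a sequence as in Theorem~\ref{th:exponent}. Constants may depend on this sequence. Let
$\nu=\lceil\eta\,m\rceil$ and $b=\nu-a$, where
\[
\begin{array}{lll}
\eta=\max\{L^{-1},(L/m)^{1/5}\}, & a=1, & \text{if }\kappa<\infty,\\[0.5ex]
\eta=\max\{L^{-1},(L/m)^{1/5},(L/k)^{1/5}\},\quad & a=\lfloor\alpha\nu\rfloor,\quad & \text{if }\kappa=\infty.
\end{array}
\]
Then $\eta\to0$, and eventually $a\le b$ and the conditions of Lemma~\ref{le:jacobi} hold. Put
$\xi_\ell=\ell\nu/(ML)$. If $\xi_\ell$ is bounded, then $\ell=O(L/\eta)$, which is both $n^{o(1)}$ and $o(\nu)$.
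Therefore, uniformly for bounded $\xi_\ell$,
\begin{equation}\label{eq:sigma}
\sigma_{s,\ell}=n^{-\xi_\ell/2+o(1)}\ \text{ if }s\sim M,\qquad \sigma_{s,\ell}=n^{-t\xi_\ell/2+o(1)}\ \text{ if }s\sim m.
\end{equation}
The same holds in the primed model. Define the continuous increasing function
\[
h(\xi)=\sup_{0<r\le1}\Bigl[\frac{\xi}{1+r}-\kappa\log\frac1r\Bigr],\qquad\xi\ge0.
\]

\begin{lemma}\label{le:coeff}
With these choices, the following statements hold:
\begin{itemize}
\item[(i)] Both $\Prob[J_{M-\nu}=k-a]$ and $\Prob[J'_{M-2}=k-1]$ are at least $k^{-1/2}\,n^{-o(1)}$.
\item[(ii)] $|\gamma_\ell|\le n^{-h(\xi_\ell)+o(1)}$, uniformly for bounded $\xi_\ell$.
\item[(iii)] For fixed $0<\underline\xi<\overline\xi$, we have
$\max\{|\gamma'_\ell|:\underline\xi\le\xi_\ell\le\overline\xi\}\ge n^{-h(\overline\xi)-o(1)}$.
\end{itemize}
\end{lemma}

\textbf{Proof.} We treat both models at once. In this proof, $(a,b,s,j)$ stands for either $(a,b,M-\nu,k-a)$ or
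$(a+2,b+2,M-2,k-1)$, and $\nu$ is the sum of the first two entries. The coefficient in question is
$\gamma_\ell=\sigma_{s,\ell}\,Q_{s,\ell}(j)$. The formulas for Jacobi and Hahn polynomials used below are those of
\citet[][Sections~9.5 and 9.8]{Koekoek}. Note that
\begin{equation}\label{eq:ratio}
\frac{\Prob[J_s=i+1]}{\Prob[J_s=i]}=\frac{1+(a-1)/(i+1)}{1+(b-1)/(s-i)}.
\end{equation}

\emph{Case $\kappa<\infty$.} Here $a\in\{1,3\}$ and $j=k-1=O(L)=o(s)$. We have
$\Prob[J_s=0]=\prod_{i<a}\frac{b+i}{b+s+i}\ge c\,\eta^3$. For $i<j$, the ratio \eqref{eq:ratio} is at least $1-O(\eta)$. This proves (i).

Evaluating \eqref{eq:svd} at $U=0$ gives $Q_{s,\ell}(0)=\sigma_{s,\ell}P_\ell(0)$. With
$y_i=Q_{s,\ell}(i)/Q_{s,\ell}(0)$, and $(\cdot)_\ell$ denoting rising factorials, we thus have
\begin{equation}\label{eq:gamma}
\gamma_\ell=\sigma_{s,\ell}^2\,P_\ell(0)\,y_j,\qquad
P_\ell(0)^2=\frac{2\ell+\nu-1}{\ell+\nu-1}\,\frac{(\nu)_\ell\,(a)_\ell}{(b)_\ell\,\ell!}.
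\end{equation}
For bounded $\xi_\ell$, it follows that $1\le P_\ell(0)^2\le C(\ell+1)^2$ and $|\gamma_\ell|=n^{-\xi_\ell+o(1)}|y_j|$.
The Hahn difference equation reads
\begin{equation}\label{eq:diff}
r_i^+\,(y_i-y_{i+1})+r_i^-\,(y_i-y_{i-1})=\ell(\ell+\nu-1)\,y_i,\qquad y_0=1,
\end{equation}
with $r_i^+=(i+a)(s-i)$ and $r_i^-=i\,(s-i+b)$.

Consider the symmetric tridiagonal $j\times j$ matrix with diagonal entries $(r_i^++r_i^-)/s$, $0\le i<j$, and
off-diagonal entries $(r_i^+r_{i+1}^-)^{1/2}/s$. Let $x_1,\ldots,x_j$ be its eigenvalues, and put
$x=\ell(\ell+\nu-1)/s=(\xi_\ell+o(1))L$. Comparing \eqref{eq:diff} with the recursion for tridiagonal determinants gives
\begin{equation}\label{eq:det}
|y_j|=\frac{\prod_i|x-x_i|}{\prod_{i<j}(r_i^+/s)}=n^{o(1)}\,\frac{\prod_i|x-x_i|}{j!}.
\end{equation}
Uniformly in $i$, the diagonal entries are $(2+o(1))\,i+O(1)$ and the off-diagonal entries are $(1+o(1))\,i+O(1)$. In
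particular, $|x_i|\le Cj$.

If $\kappa=0$, the last fraction in \eqref{eq:det} is at most $(x+Cj)^j/j!=n^{o(1)}$. For $\xi_\ell\ge\underline\xi$ it is
eventually at least $1$. As $h(\xi)=\xi$, this proves (ii) and (iii).

If $\kappa>0$, taking traces of powers of the matrix shows that
\[
\frac1j\sum_i(x_i/j)^p\ \longrightarrow\ \binom{2p}p\int_0^1z^p\,dz=\frac1{p+1}\binom{2p}p,\qquad p=0,1,\ldots
\]
This is a standard argument, cf.\ \citet{Kuijlaars}. So the empirical distribution of the $x_i/j$ converges to the
Marchenko--Pastur law $\mathrm{MP}$ on $[0,4]$, whose Stieltjes transform is $(1-\sqrt{1-4/z})/2$. Integrating this
transform gives
\[
V(z):=1+\int\log|z-v|\,\mathrm{MP}(dv)=\begin{cases}z/2,&0\le z\le4,\\ 1+r-\log r,& z=(1+r)^2/r,\ 0<r\le1.\end{cases}
\]
The supremum defining $h(\xi)$ is attained at $r=1$ if $\xi\le4\kappa$, and otherwise where $(1+r)^2/r=\xi/\kappa$. Hence
$h(\xi)=\xi-\kappa\,V(\xi/\kappa)$.

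For $\delta>0$, let $\log_\delta z=\log\max\{|z|,\delta\}$. Uniformly for bounded $z\ge0$, the averages
$j^{-1}\sum_i\log_\delta(z-x_i/j)$ converge to $\int\log_\delta(z-v)\,\mathrm{MP}(dv)$. This limit decreases to $V(z)-1$ as
$\delta\downarrow0$, locally uniformly by Dini's theorem. Since $\log|z|\le\log_\delta z$, \eqref{eq:det} and Stirling's
formula give (ii).

For (iii), we need an index $\ell$ at which the truncation of the logarithm has little effect. There are at least
$c\,L/\eta$ admissible indices, and their values of $x$ are at least $\nu/s\ge c\,\eta$ apart. Discard those for which $x$ is
within $\nu/s$ of an eigenvalue. There are at most $3j=o(L/\eta)$ of them. For each $i$, summing over the remaining indices gives
\[
\sum\Bigl(\log_\delta\frac{x-x_i}j-\log\frac{|x-x_i|}j\Bigr)\ \le\ 2\sum_{p\ge1}\Bigl(\log\frac{\delta\,j\,s}{p\,\nu}\Bigr)_+
\ \le\ \frac{2\,\delta\,j\,s}{\nu}\ \le\ \frac{C\,\delta L}{\eta}.
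\]
So for some admissible $\ell$, the truncation changes the average over $i$ by at most $C\delta$. For this index,
$|\gamma_\ell|\ge n^{-h(\xi_\ell)-C\delta-o(1)}$. As $\delta$ is arbitrary, (iii) follows.

\emph{Case $\kappa=\infty$.} Here $h(\xi)=\xi/2$. The parameter $a\le b$ is of order $\eta k$, and $j=sa/\nu+O(1/\eta)$. The standard
deviation $\varsigma$ of $J_s$ is of order $\sqrt a/\eta$, that is, $\sqrt{k/\eta}$. By \eqref{eq:ratio}, the distribution of $J_s$ is
unimodal with mode $sa/\nu+O(1/\eta)$, and the ratios between $j$ and the mode are $1+O(\eta)$. Hence $\Prob[J_s=j]$ is at
least a constant times the largest point probability. The latter is at least $c/\varsigma$ by Chebyshev's inequality. This proves (i).

The values $q_\ell=Q_{s,\ell}(j)$ satisfy $q_0=1$ and the three-term recurrence
\[
u_{\ell+1}\,q_{\ell+1}=(j-A_\ell-\tilde A_\ell)\,q_\ell-u_\ell\,q_{\ell-1},
\]
where $u_0=0$, $u_\ell^2=A_{\ell-1}\tilde A_\ell$ and
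\[
A_\ell=\frac{(\ell+\nu-1)(\ell+a)(s-\ell)}{(2\ell+\nu-1)(2\ell+\nu)},\qquad
\tilde A_\ell=\frac{\ell\,(\ell+\nu+s-1)(\ell+b-1)}{(2\ell+\nu-2)(2\ell+\nu-1)}.
\]
For bounded $\xi_\ell$, we have $(\ell+1)/a=O(\delta^2)$, where now $\delta=\eta^{-1}\sqrt{L/k}\to0$. The formulas give
$u_\ell=\varsigma\sqrt\ell\,(1+O(\delta^2))$ and $j-A_\ell-\tilde A_\ell=O((\ell+1)/\eta)$. Thus $q_1=O(\delta)$ and
\[
q_{\ell+1}=O(\delta)\,q_\ell-\sqrt{\tfrac{\ell}{\ell+1}}\,(1+O(\delta))\,q_{\ell-1},\qquad\ell\ge1.
\]
Each step multiplies the Euclidean norm of $(q_\ell,q_{\ell-1})$ by a factor between
$\sqrt{\ell/(\ell+1)}\,(1-C\delta)$ and $1+C\delta$. There are $O(L/\eta)$ steps, and $\delta/\eta\le(L/k)^{1/10}\to0$.
Therefore $q_\ell^2+q_{\ell+1}^2=n^{o(1)}$ uniformly. With \eqref{eq:sigma}, this proves (ii) and (iii). \qed

\medskip
\textbf{Proof of Theorem~\ref{th:exponent}.} If $k>n$, then $\rho$ is of order $n^{-1/2}$ by
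Theorem~\ref{th:range}~(ii) and Lemma~\ref{le:lower}, in agreement with the assertion. So assume $k\le n$.

The expression $\xi/(1+r)-\kappa\log(1/r)$ is linear in $\xi$. For finite $\kappa$, it is concave in $1/(1+r)\in[1/2,1)$. As $h$ is
increasing, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{\xi\ge0}\bigl[h(\xi)+\tfrac12(1-t\xi)_+\bigr]=\min_{0\le\xi\le1/t}\bigl[h(\xi)+\tfrac12(1-t\xi)\bigr]=\zeta(t,\kappa).
\end{equation}
For $\kappa=\infty$, this is immediate. The special values of $\zeta$ follow from \eqref{eq:zeta} and $r/(1+r)^2\le1/4$. By
\eqref{eq:sigma}, both $\vartheta_{m,\ell}$ and $\vartheta_{m-\nu,\ell}$ equal $n^{-(1-t\xi_\ell)_+/2+o(1)}$ for bounded $\xi_\ell$.

In \eqref{eq:jacUp}, we have $\E[U]/\alpha=a/(\alpha\nu)\le n^{o(1)}$ and
$\sd(U)/\alpha\le\sqrt a/(\alpha\nu)\le k^{-1/2}n^{o(1)}$. There are $n^{o(1)}$ terms with $\xi_\ell\le3$. Each is at most
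$n^{-2\zeta(t,\kappa)+o(1)}$ by Lemma~\ref{le:coeff}~(ii) and \eqref{eq:minimax}. For the other terms we use
$\sum_\ell Q_{s,\ell}(j)^2=1/\Prob[J_s=j]$ and the monotonicity of $\sigma_{s,\ell}$ in $\ell$. By \eqref{eq:sigma} and
Lemma~\ref{le:coeff}~(i), their sum is at most $\sqrt k\,n^{-3+o(1)}\le n^{-2}$. This proves the upper bound.

In \eqref{eq:jacLow}, we have $\E[U(1-U)]\ge a/(3\nu)\ge\alpha\,n^{-o(1)}$. For bounded $\xi_\ell$,
Lemma~\ref{le:coeff}~(i) therefore gives $\rho\ge k^{-1/2}\,n^{-o(1)}\,|\gamma'_{\ell-2}|\,\vartheta_{m,\ell}$. Apply
Lemma~\ref{le:coeff}~(iii) with $\underline\xi$ and $\overline\xi$ arbitrarily close to a minimiser in \eqref{eq:minimax}.
Together with $\rho\ge c\,n^{-1/2}$, this proves the lower bound.

Finally, let $k$ be fixed and $t<2$. Use \eqref{eq:jacUp} with $a=1$ and $\nu=\lceil\eta m\rceil$, where now
$\eta\in(0,1)$ is fixed and so small that $(1-\eta/t)^2<1-\eta$. Then $\E[U]/\alpha$ and $\sd(U)/\alpha$ are bounded. Induction in
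\eqref{eq:diff} gives $|y_{k-1}|\le C(\ell+1)^{k-1}$, and $P_\ell(0)^2\le2\ell+1$. So by \eqref{eq:gamma},
\[
|\gamma_\ell|\le C\,(\ell+1)^k\,(1-\nu/M)^\ell\qquad\text{for all }\ell.
\]
For a large constant $C'$, the terms of \eqref{eq:jacUp} with $\ell>C'L$ sum to $O(1/n)$. For $\ell\le C'L=o(m)$, we have
$\sigma^2_{m-\nu,\ell}=(1-\eta+o(1))^\ell$. By the choice of $\eta$, the sum of $\gamma_\ell^2/\sigma^2_{m-\nu,\ell}$ over these
$\ell$ is bounded. Hence $\rho=O(n^{-1/2})$. \qed


\section{Application to standard criteria and the plug-in approach}
\label{se:appl}

The question of \citet{Boyd} suggests looking for a suitable training cut-off, such as $k/t$. The next result shows
that there is none. One score can lose to another at every cut-off on the training lists and still win clearly on the test lists.

\begin{proposition}\label{pr:reversal}
Fix $k$ and $t>1$, and let $M=\lceil t\,m\rceil$. There is $c=c(k,t)>0$ such that, for all large $m$, some distribution and
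two scores $f,\tilde f$ satisfy
\[
\pre_{j,m}(f)<\pre_{j,m}(\tilde f)\ \text{ for all }j<m,\qquad \pre_{k,M}(f)\ge\pre_{k,M}(\tilde f)+c.
\]
\end{proposition}

\textbf{Proof.} By \eqref{eq:poisson}, there are $x>0$ and $q\in(0,1)$ with $1-e^{-x}<(1-q)/q<\varphi_\infty(tx)$.
With probability $q$, let a query mark documents at rate $x/m$, with exactly the marked documents being relevant. Otherwise let it
mark them at rate $1/2$, with exactly the unmarked documents being relevant. Let $f$ rank marked documents first and let
$\tilde f$ rank them last.

For $J\sim\mathrm{Bin}(s,p)$, put $I=\min\{J,s-J\}$ and $G_{j,s}(p)=\E[\min\{I,j,s-j\}]$. Then
\[
j\,\bigl(\pre_{j,s}(f)-\pre_{j,s}(\tilde f)\bigr)=q\,G_{j,s}(x/m)-(1-q)\,G_{j,s}(1/2).
\]
For $(j,s)=(k,M)$, the right-hand side converges to $k\,(q\,\varphi_\infty(tx)-(1-q))>0$.

For $s=m$, the likelihood ratio of $I$ under $p$ with respect to $1/2$ is proportional to
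$p^i(1-p)^{m-i}+p^{m-i}(1-p)^i$. It is non-increasing for $i\le m/2$. So, given $I\ge1$, the variable $I$ is stochastically
largest under $p=1/2$. Hence, for all $j<m$,
\[
\frac{G_{j,m}(x/m)}{G_{j,m}(1/2)}\ \le\ \frac{\Prob_{x/m}[I\ge1]}{\Prob_{1/2}[I\ge1]}\ \longrightarrow\ 1-e^{-x}\ <\ \frac{1-q}q.
\]
This proves the assertion. \qed

\medskip
With unlimited data, every non-trivial non-negative mixture of the precisions at $j<m$ selects $\tilde f$ in this example.
This includes discounted cumulative gain with any decreasing discount. By Theorem~\ref{th:exponent}, signed weights succeed.

The situation changes if a correct model for the posterior is available. Suppose that the scores in $\mathcal F$ take
values in $[0,1]$ and that $\Prob[Y_1=1\,|\,X_1,Z]=f^\ast(X_1)$ for some $f^\ast\in\mathcal F$. As in \citet{Tasche}, ranking by
$f^\ast$ is then optimal for all $k$ and $M$. The top $k$ sets of $f^\ast$ and of any score $f$ differ in at most $2k$ documents.
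Given the features, the expected loss in hits is at most the sum of $|f-f^\ast|$ over these documents. The Cauchy--Schwarz
inequality gives
\[
\pre_{k,M}(f^\ast)-\pre_{k,M}(f)\ \le\ \sqrt{2M/k}\;\|f-f^\ast\|_2.
\]
Least squares over $\mathcal F$, with one document per list, satisfies the standard bound
$\E\|\hat f-f^\ast\|_2^2\le C/n$. So the plug-in approach with a correct model succeeds whenever $M/k=o(n)$. Without such a
model, Theorem~\ref{th:range} limits every procedure to $M/k=o(m\min\{m,\log n\})$. The proof of Lemma~\ref{le:lower} shows
that this limit applies even if $\mathcal F$ is known to contain the best of all scores.


\section{Conclusions}
\label{se:concl}

Precision at $k$ does generalise across list lengths, within limits that can be stated precisely. For shorter test lists
the usual rate is kept. For fixed $k$ and training lists that are long compared with $\log n$, its exponent is kept up to
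twice the training length and no further. Learning remains possible exactly as long as $M/k$ is small compared with
$m\min\{m,\log n\}$. The training criterion which achieves this is a signed mixture of precisions, with weights that
do not depend on the data.

Theorem~\ref{th:exponent} leaves factors $n^{o(1)}$ undetermined. We have also not identified the exact rate below the
range of Theorem~\ref{th:range}~(iii) when $m=O(\log n)$ or $M/m\to\infty$, although Theorem~\ref{th:range}~(iv) decides
learnability there too.


\end{document}
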